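\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\win}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathcal B}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Rr}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\nb}{\bar n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Near-optimal negative curvature and convexification\\ from one factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
This note shows that one triangular factorization of a dense symmetric
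$n\times n$ matrix $A$ is enough to find a nearly optimal direction of negative
curvature, to estimate the least shift that makes $A$ positive definite, and to
solve equations with the shifted matrix. The remaining work is nearly linear in
the size of $A$ and does not depend on its eigenvalues.

The question arises in the regularized SQP method of Gill, Kungurtsev and
Robinson \cite{GKR}, where $A=H_F+\frac1\mu J_F^TJ_F$. There, one factorization
must convexify the subproblem, supply negative curvature, and test second-order
optimality. Those authors regard $\lambda_{\min}(A)$ as the right quantity but as
too costly, and they remark that the shift provided by the factorization is far
too large. Let $\lambda=\max\{0,-\lambda_{\min}(A)\}$. Their direction satisfies
$u^TAu\le-\gamma\lambda\norm u^2$, where $\gamma$ comes from Forsgren, Gill and
Murray \cite{FGM}. Its guaranteed value decays exponentially with $n$.

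Convexifying $A$ by a perturbation of size about $\lambda$, at the leading-order
cost $n^3/3$ of the Cholesky factorization, has been the aim of modified Cholesky
methods since Gill and Murray \cite{GM}. See Mor\'e and Sorensen \cite{MS79},
Schnabel and Eskow \cite{SE}, Cheng and Higham \cite{CH}, and the survey of Fang
and O'Leary \cite{FO}. The bounds for these methods involve either the size of the
entries of $A$ or the condition number of a triangular factor, which can be
exponential in $n$. The methods that do find $\lambda$ cost more. Trial shifts
\cite{MS83,WB} need repeated factorizations, and tridiagonalization needs $4n^3/3$
operations. The bound for the Lanczos method \cite{KW} grows like
$(\norm A/\lambda)^{1/2}$, and here $\norm A$ is of order $1/\mu$. Updated
preconditioners \cite{BB} and the extended Krylov method of Al Daas and Gould
\cite{AG} reuse one factorization for many shifts, but their convergence depends
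on the spectrum.

Here $Q^TAQ=LDL^T$ is computed once, with no pivoting and no modification, for a
random orthogonal $Q$ that is cheap to apply. Let $p$ be a failure probability,
and let $\Ot$ hide fixed powers of $\log n$ and $1/p$. There are two main results.
\begin{itemize}
\item For any shift $\delta\ge2\lambda$, not known when $A$ is factorized, the
factors solve $(A+\delta I)x=b$ in $\Ot(n^2)$ operations per digit
(Theorem~\ref{thm:shift} and Corollary~\ref{cor:real}).
\item For fixed $\eps>0$, a total of $n^3/3+\Ot(n^2)$ operations gives a direction
with $\gamma=1/(1+\eps)$, a convexifying shift $\delta\le(1+2\eps)\lambda$, and a
solver for $A+\delta I$ (Theorem~\ref{thm:curv}).
\end{itemize}
The factorization is a black box, so $n^3/3$ may be replaced by the cost of any
faster way of computing it. These are complexity results for dense matrices in
exact arithmetic. The hidden powers are large, and no claim is made about
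practical speed or rounding errors.

Several of the tools are borrowed. Random rotation in place of pivoting appears in
Parker \cite{Par} and in Demmel, Dumitriu and Holtz \cite{DDH}; see also Urschel
\cite{Urs}. Kac's walk is analyzed as a fast random transform by Jain et al.\
\cite{Jain}. The passage from a spectral gap to moments is standard in the theory
of approximate designs \cite{BHH}. Recursive preconditioning is used by Spielman
and Teng \cite{ST} for Laplacians, and by Derezi\'nski and Sidford \cite{DS} for
dense systems that are well conditioned on average. The new point is that the
diagonal blocks of $L$ and $D$ already contain a chain of preconditioners for a
shift of any size, whatever the spectrum of $A$.

Section~\ref{s:fact} defines the rotations and analyzes the diagonal blocks of the
factors. Section~\ref{s:solve} builds the solver for shifted systems.
Section~\ref{s:curv} computes the direction of negative curvature.
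Section~\ref{s:app} applies the results to regularized SQP and to trust-region
subproblems.

\section{Factorization of the rotated matrix}\label{s:fact}
\subsection{The rotations}
Arithmetic operations, square roots, comparisons, random draws and rounding to a
power of two have unit cost. Unmarked norms are two-norms, $i=\sqrt{-1}$, and $c$
is a positive absolute constant that may change from line to line. For $n\ge2$ and
$0<p<\frac12$, set
$$
\ell=\lceil c_0\,p^{-1}\log^2(n/p)\rceil,\qquad \nb=n\ell,\qquad K=\ell^{12},
\qquad M=n^2\ell^{220}.
$$
The absolute constant $c_0$ is taken so large that $p\ell/\log^2\nb$, and hence
$\ell$, exceeds every absolute constant required below.

The indices $1,\dots,n$ form the root of a random tree of intervals, called
\emph{blocks}. Each block $\B$ has an orthogonal matrix $Q_\B$. Suppose that $\B$
has $N$ indices, numbered locally as $(0,N]$.
\begin{enumerate}
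\item If $N\le\ell^{24}$, then $\B$ is a leaf and $Q_\B$ is Haar distributed on
$SO(N)$.
\item Otherwise $Q_\B$ is the product of $N\ell^{25}$ steps of \emph{Kac's walk}.
Each step rotates a uniformly random coordinate plane by a uniformly random angle.
Let
$$
m=\lceil N/\ell^7\rceil,\qquad \I_a=(a,a+m]\cap(0,N].
$$
A uniformly random residue modulo $m$, the \emph{offset}, is drawn. The children
of $\B$ are the nonempty $\I_a$ with $a$ in that residue class.
\end{enumerate}
All choices are independent. A child has at most $2N/\ell^7$ indices, so the depth
is at most $\log_2n$. Let $Q_j$ act as $Q_\B$ on each block of depth $j$ and as the
identity elsewhere, and define
$$
Q=Q_{\rm s}Q_0Q_1Q_2\cdots.
$$
The factor $Q_{\rm s}$ serves only to exclude zero pivots. It consists of one plane
rotation for each of the $O(n\log^2n)$ comparators of Batcher's sorting network
\cite{Bat}, followed by one in each plane $(k,k+1)$, all with independent uniform
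angles. A product with $Q$ or $Q^T$ costs $\Ot(n)$, so forming $Q^TAQ$ costs
$\Ot(n^2)$.

\begin{lemma}\label{lem:exist}
If $A$ is symmetric and nonsingular, then with probability one $Q^TAQ=LDL^T$, with
$L$ unit lower triangular and $D$ diagonal and nonsingular.
\end{lemma}
\begin{proof}
Fix the tree and the planes of all rotations. The leading minor of order $k$ is an
analytic function of the angles and the leaf matrices, which range over a
connected manifold. It suffices to find one point where it is nonzero. Take every
$Q_\B=I$. With angles $0$ and $\pi/2$, the sorting network realizes any permutation
up to signs. Choose one for which $A$ can be eliminated with nonsingular pivots of
order one or two (Bunch and Parlett \cite{BP}). The minor is then nonzero unless
$k$ and $k+1$ share a pivot. In that case, a rotation in the plane $(k,k+1)$ makes
the first diagonal entry of that pivot nonzero.
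\end{proof}

A singular $A$ may be replaced by $A+\tau I$, with $\tau$ random and as small as
desired. None of the costs below depends on $\tau$.

\subsection{Windows and sweeps}
Let $T=LDL^T$ have order $N$ and nonzero pivots $d_1,\dots,d_N$. An interval
$\I=(a,b]$ has \emph{head} $(0,a]$ and \emph{tail} $(b,N]$, whose union is denoted
by $\Oo$. The \emph{window}
$$
T\win\I=L_{\I\I}D_{\I\I}L_{\I\I}^T
$$
is the Schur complement of the leading block of order $a$ in the leading block of
order $b$. Thus, if $y=Tx$, with $y$ zero on the head and $x$ zero on the tail,
then $y_\I=T\win\I x_\I$. An orthogonal matrix \emph{respects} $\I$ if it is block
diagonal with respect to the head, $\I$ and the tail. Conjugating $T$ by such a
matrix conjugates $T\win\I$ by the middle block.

For $0\le k\le N$, let $\Pp=(0,k]$, $\Rr=(k,N]$ and $S_k=T\win\Rr$. The
\emph{sweep}, or principal pivot transform (see Tsatsomeros \cite{Tsa}), is
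$$
\Sigma_k(T)=\pmat{-T_{\Pp\Pp}^{-1}&T_{\Pp\Pp}^{-1}T_{\Pp\Rr}\\
T_{\Rr\Pp}T_{\Pp\Pp}^{-1}&S_k}.
$$
Define $C_k(T)=\Sigma_k(T)+iI$. As $\Sigma_k$ is real and symmetric,
$\norm{C_k^{-1}}\le1$. As
$T_{\Rr\Pp}T_{\Pp\Pp}^{-1}=L_{\Rr\Pp}L_{\Pp\Pp}^{-1}$, a product with $C_k$ or
$C_k^*$ can be computed from the factors in $O(N^2)$ operations. If $y=Tx$ and
$z=(T+iI)x$, then
\begin{equation}\label{eq:sweep}
\Sigma_k\pmat{y_\Pp\\x_\Rr}=\pmat{-x_\Pp\\y_\Rr}
\quad\text{and}\quad
C_k\pmat{y_\Pp\\x_\Rr}=\pmat{iz_\Pp\\z_\Rr}.
\end{equation}
Solving with $T+iI$ is therefore equivalent to solving with $C_k$. The next lemma
describes the elimination of a window from $C_k$. With $\Pi_{\rm h}$ the
coordinate projection onto the head, define
$$
G(T,\I)=\big((T+iI)^{-1}+i\Pi_{\rm h}\big)_{\Oo\Oo}.
$$

\begin{lemma}\label{lem:schur}
Let $a\le k\le b$, $\Oo\ne\emptyset$, $C=C_k(T)$ and
$X=C_{\Oo\Oo}-C_{\Oo\I}C_{\I\I}^{-1}C_{\I\Oo}$.
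\begin{enumerate}
\item $C_{\I\I}=C_{k-a}(T\win\I)$.
\item $X^{-1}=\Delta\,G(T,\I)\,\Delta$, where $\Delta$ is diagonal with entries
$-i$ on the head and $1$ on the tail. In particular, $X=X(T,\I)$ does not depend
on $k$, and $\norm{X^{-1}}=\norm{G(T,\I)}\le1$.
\item $\norm{C_{\I\Oo}}^2\le\norm{C_{\I\I}}^2\norm X$ and
$\norm C\le2\norm X\norm{C_{\I\I}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $(y_\Pp,x_\Rr)$ is supported on $\I$, then $y_\I=T\win\I x_\I$. Part 1 follows
from \eqref{eq:sweep} for $T$ and for $T\win\I$.

Extend $\Delta$ to be $-i$ on $\Pp$ and $1$ on $\Rr$. Substituting
$x=(T+iI)^{-1}z$ and $y=z-ix$ in \eqref{eq:sweep} gives
$C^{-1}=\Delta\big((T+iI)^{-1}+i\Pi_\Pp\big)\Delta$. Part 2 follows because
$X^{-1}=(C^{-1})_{\Oo\Oo}$.

For part 3, order the indices as $(\I,\Oo)$ and let $V=C_{\I\I}^{-1}C_{\I\Oo}$. For
$\xi=(-Vw,w)$ we have $\xi^*C\xi=w^*Xw$, and the imaginary part of the left side is
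$\norm\xi^2$. Hence $1+\norm V^2\le\norm X$, which gives the first bound. The
second follows from $\norm{C_{\I\I}}\ge1$ and
$C=\pmat{I&V}^TC_{\I\I}\pmat{I&V}+\diag(0,X)$.
\end{proof}

By part 2, conjugating $T$ by a matrix that respects $\I$ conjugates $X$ by the
head and tail blocks. By part 1, if $\I^+\supset\I$ is an interval and
$\J=\I^+\setminus\I$, then
\begin{equation}\label{eq:local}
X(T,\I)_{\J\J}=X(T\win{\I^+},\I).
\end{equation}

\subsection{Existence of a good window}
The aim is to find a child $\I$ with $\norm{X(T,\I)}\le K$. A solve with the parent
then needs at most $K\ell=\ell^{13}$ solves with the child, whose factors have
about $\ell^{14}$ times fewer entries. This is what makes the recursion cheap.

The child is located by counting large and small eigenvalues. For real symmetric
$Y$, let
$$
\Phi(Y)=\tr\big(Y^2(I+Y^2)^{-1}\big),\qquad \Psi(Y)=\tr\big((I+Y^2)^{-1}\big).
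$$
Their sum is the order of $Y$, and $\Psi(Y)=\Phi(Y^{-1})$. The interval $\I_a$ is
\emph{balanced} for $T$ if both of the following hold:
$$
\text{its head is empty or }\Phi(T\win{\I_a})\ge m/\ell;\qquad
\text{its tail is empty or }\Psi(T\win{\I_a})\ge m/\ell.
$$

\begin{lemma}\label{lem:slide}
Let $T$ have order $N>\ell^{24}$ and nonzero pivots. Moving one end of an interval
by one index changes $\Phi$ and $\Psi$ of its window by at most $2$. For all but a
fraction $3/\ell$ of the offsets, some child is balanced.
\end{lemma}
\begin{proof}
If $Y'$ is obtained from $Y$ by deleting a row and the corresponding column, the
singular values satisfy $s_j(Y)\ge s_j(Y')\ge s_{j+2}(Y)$. Hence
$0\le\Phi(Y)-\Phi(Y')\le2$. Dropping the last index of an interval performs such a
deletion on the window. Dropping the first index performs one on the inverse of
the window, so it lowers $\Psi$ by an amount in $[0,2]$ and changes $\Phi$ by at
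most $1$. This proves the first assertion.

Define $\phi(a)=\Phi(T\win{\I_a})+\max\{0,-a\}$ for $-m\le a\le N$. Then
$\phi(-m)=m$ and $\phi(N)=0$, and the preceding bounds give
$\phi(a+1)\ge\phi(a)-1$. Let $a_2$ be the first point with $\phi<m/\ell$, and let
$a_1$ be the last earlier point with $\phi>m-m/\ell$. Then
$a_2-a_1>m-2m/\ell$, and $m/\ell\le\phi(a)\le m-m/\ell$ for $a_1<a<a_2$. Each such
$\I_a$ is balanced, since $\Phi=\phi(a)$ if the head is nonempty and
$\Psi=m-\phi(a)$ if the tail is nonempty. These consecutive values of $a$ miss at
most $2m/\ell+1\le3m/\ell$ residues.
\end{proof}

Two published facts are needed. The first is concentration of measure (see Meckes
\cite[Chapter 5]{Mec}). If $f$ is $2$-Lipschitz on the unit sphere of
$\mathbb R^N$, or on $SO(N)$ with the Frobenius norm, then under the uniform
distribution
\begin{equation}\label{eq:conc}
\Pr(|f-\E f|\ge t)\le2e^{-cNt^2}.
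\end{equation}
The second is that Kac's walk on $SO(N)$ has spectral gap at least $1/(2N)$
(Maslen \cite{Mas}; Carlen, Carvalho and Loss \cite[Section 6]{CCL}). Its
transition operator is an average of orthogonal projections, and so has norm at
most $1-1/(2N)$ on the functions of mean zero in $L^2(SO(N))$.

The quantities estimated below are unchanged when a column of the rotation changes
sign. Haar measure on $SO(N)$ may therefore be replaced by Haar measure on $O(N)$.
Under either, a rotated nonsingular matrix has nonzero pivots almost surely.

\begin{lemma}\label{lem:window}
Let $T_0$ be a fixed nonsingular symmetric matrix of order $N$, with
$\ell^{24}<N\le n$. For all but a fraction $3/\ell$ of the offsets there is a child
$\I$, depending only on $T_0$ and the offset, with the following property. If $U$
is the product of $N\ell^{25}$ steps of Kac's walk, then with probability at least
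$1-1/\ell$ the least singular value of $G(U^TT_0U,\I)$ is at least $1/K$.
\end{lemma}
\begin{proof}
Let $T=U^TT_0U$. In the first four steps, $U$ is Haar distributed.

\emph{Step 1: choice of the child.} Call $\I_a$ \emph{likely} if it is balanced
with probability at least $1/(4N)$. There are fewer than $2N$ nonempty $\I_a$, so
with positive probability every balanced interval is likely. By
Lemma~\ref{lem:slide}, all but a fraction $3/\ell$ of the offsets have a likely
child. Fix such a child $\I$ and write $X=X(T,\I)$.

Let $s=\lceil m/\ell^3\rceil$, so that $N\ell^{-10}\le s\le2m/\ell^3$. Extend $\I$
by $2s$ indices on each side, or as far as possible, to an interval $\I^+$ with
$N^+\le2m$ indices. Let $\J=\I^+\setminus\I$.

\emph{Step 2: a bound on $X_{\J\J}$.} Let $R=(T\win{\I^+}+iI)^{-1}$ and
$\rho=\tr(R)/N^+$. Then $\norm R\le1$, and the distribution of $R$ is invariant
under orthogonal conjugation. Condition on its eigenvalues, and apply
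\eqref{eq:conc} to the real and imaginary parts of $x^TRx$ for each $x$ in a
$\frac14$-net of the unit sphere of $\mathbb R^\J$. The net has at most $9^{4s}$
points. Hence, except with probability $e^{-s}$,
$$
\norm{R_{\J\J}-\rho I}\le c\sqrt{s/N^+}.
$$
Then $G(T\win{\I^+},\I)$ is within this distance of the diagonal matrix with
entries $\rho+i$ on the head and $\rho$ on the tail. Moreover,
$$
\operatorname{Im}(\rho+i)=\Phi(T\win{\I^+})/N^+,\qquad
\operatorname{Im}\rho=-\Psi(T\win{\I^+})/N^+.
$$
Suppose that $\I$ is balanced. By Lemma~\ref{lem:slide}, each diagonal entry that
occurs has modulus at least $(m/\ell-8s)/N^+\ge m/(2\ell N^+)$. Since
$c\sqrt{sN^+}\le2cm\ell^{-3/2}\le m/(4\ell)$, the least singular value of
$G(T\win{\I^+},\I)$ is at least $m/(4\ell N^+)\ge1/(8\ell)$. By \eqref{eq:local},
\begin{equation}\label{eq:upper}
\Pr\big(\I\text{ is balanced and }\norm{X_{\J\J}}>8\ell\big)\le e^{-s}.
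\end{equation}

\emph{Step 3: from $X_{\J\J}$ to $X$.} Condition on $U$, and rotate the head and
the tail by further independent Haar matrices. This leaves the overall
distribution of $T$ unchanged, and it fixes $T\win\I$ and $\norm X$. The norm of
$X_{\J\J}$ becomes $\norm{\Pi X\Pi}$, where $\Pi$ projects onto the sum of
uniformly random subspaces of dimension $2s$ in the head and in the tail. A head
or tail of smaller dimension is taken whole. Let $\Pi_1\preceq\Pi$ be defined in
the same way from the $s$ indices nearest to $\I$ on each side. With
$\alpha=\ell^{-10}\le s/N$,
$$
\E\,\Pi_1\succeq\alpha I\quad\text{and}\quad\E[\Pi\mid\Pi_1]\succeq\alpha I.
$$
Let $v$ be a leading right singular vector of $X$, and let
$q=\Pi_1v/\norm{\Pi_1v}$. Then $\Pi q=q$ and
$\norm{Xq}\ge\norm X|v^*q|=\norm X\norm{\Pi_1v}$. Hence
$$
\E\norm{\Pi X\Pi}^2\ge\E\norm{\Pi Xq}^2\ge\alpha\,\E\norm{Xq}^2\ge\alpha^2\norm X^2.
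$$
As $\norm{\Pi X\Pi}\le\norm X$, it follows that
$\norm{\Pi X\Pi}\ge\frac12\alpha\norm X$ with conditional probability at least
$\frac12\alpha^2$.

Let $f(U)$ be the least singular value of $G(T,\I)$, which equals $1/\norm X$, and
let $\beta=1/(16\ell^{11})$. Since $\I$ is likely and $s\ge\ell^{14}$, the last
estimate and \eqref{eq:upper} give
$$
\Pr(f\ge\beta)\ge\frac{\alpha^2}{8N}-e^{-s}>e^{-4\ell}.
$$

\emph{Step 4: amplification.} We have
$G(T,\I)=\big(U^T(T_0+iI)^{-1}U+i\Pi_{\rm h}\big)_{\Oo\Oo}$. Thus $f$ is defined
for all $U$ and is $2$-Lipschitz, whatever the size of $T_0$. Since
$N\beta^2\ge\ell^2/256$, inequality \eqref{eq:conc} gives
$\Pr(|f-\E f|\ge\beta/4)\le e^{-4\ell}$. By Step 3, $\E f\ge3\beta/4$, and hence
$$
\Pr(f<\beta/2)\le e^{-4\ell}.
$$

\emph{Step 5: transfer to Kac's walk.} Let
$r=\lceil16\ell/\beta^2\rceil=O(\ell^{23})$ and
$$
\psi(U)=\tr\big((I-G^*G)^r\big),\qquad G=G(T,\I).
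$$
This is a polynomial of degree at most $4r$ in the entries of $U$, and
$0\le\psi\le N$ on $SO(N)$. By Step 4, its Haar mean is at most
$N(1-\beta^2/4)^r+Ne^{-4\ell}\le2Ne^{-4\ell}$.

The polynomial functions of degree at most $4r$ on $SO(N)$ form a
translation-invariant space of dimension $d\le(N^2+1)^{4r}$. By invariance, the
squares of an orthonormal basis sum to the constant $d$. Every function $h$ in the
space therefore satisfies $|h(I)|\le\sqrt d\,\norm h_{L^2}$. The transition
operator preserves this space. By the spectral gap, the mean of $\psi$ under the
walk differs from its Haar mean by at most
$$
(N^2+1)^{2r}\,N\,e^{-\ell^{25}/2}\le Ne^{-4\ell}.
$$
Finally, $f<1/K$ implies $\psi\ge(1-\ell^{-24})^r\ge\frac12$. By Markov's
inequality, this has probability at most $6Ne^{-4\ell}\le1/\ell$.
\end{proof}

A crude bound is sufficient at the leaves.

\begin{lemma}\label{lem:leaf}
Let $T_0$ be nonsingular and symmetric of order $N\le\ell^{24}$, and let
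$T=U^TT_0U$ with $U$ Haar distributed. With probability at least $1-1/\ell$, some
$k$ satisfies $\norm{C_k(T)}_F\le\ell^{220}$.
\end{lemma}
\begin{proof}
If $Y\ne0$ is symmetric of order at most $N$ and $q$ is a uniformly random unit
vector, then
\begin{equation}\label{eq:ball}
\Pr\big(|q^TYq|<t\norm Y\big)\le c(Nt)^{1/3}.
\end{equation}
To see this, write $q=g/\norm g$ with $g$ Gaussian, and let $g_1$ be its component
along an eigenvector for an eigenvalue of largest modulus. If $\norm g^2\le\omega$,
then for fixed other components the event confines $g_1^2$ to an interval of
length $2t\omega$. The probability is thus at most $c\sqrt{t\omega}+N/\omega$, and
we take $\omega=(N^2/t)^{1/3}$. The same bound holds for $|q^TWq'|<t\norm W$, with
$W$ rectangular and $q,q'$ independent. This follows by applying \eqref{eq:ball}
first to $W^TW$ and then to $(Wq')(Wq')^T$.

The entries of $\Sigma_k(T)$ in positions $(k,k)$, $(k+1,k+1)$ and $(k+1,k)$ are
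$-1/d_k$, $d_{k+1}$ and $L_{k+1,k}$. The distribution of $\Sigma_k(T)$ is invariant
under separate rotations of $\Pp$ and $\Rr$. The window on $(k-1,k+1]$ is also
rotation invariant, and its first row is $(d_k,\ d_kL_{k+1,k})$. Take
$t=\ell^{-102}$. Except with probability $cN(Nt)^{1/3}\le1/\ell$, the following
hold for every $k$ for which they are defined:
$$
\norm{T_{\Pp\Pp}^{-1}}\le\frac1{t|d_k|},\qquad
\norm{S_k}\le\frac{|d_{k+1}|}t,\qquad
\norm{T_{\Rr\Pp}T_{\Pp\Pp}^{-1}}\le\frac{|L_{k+1,k}|}t\le\frac1{t^2}.
$$
Choose $k$ so that $d_{k+1}$ is the first pivot of modulus less than one, with
$k=N$ if there is none. Then $\norm{C_k}_F\le3\sqrt N\,t^{-2}\le\ell^{220}$.
\end{proof}

\section{Implementing shifted solves}\label{s:solve}
\subsection{A path of good windows}
Fix $\sigma>0$, and let $T=Q^TAQ/\sigma$, whose factors are $L$ and $D/\sigma$. A
child $\I$ of $\B$ is \emph{good} if $\norm{X(T\win\B,\I)}\le K$.

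\begin{lemma}\label{lem:path}
Except with probability $(1+4\log_2n)/\ell$, a path of good children leads from
the root to a leaf $\B$ with $\min_k\norm{C_k(T\win\B)}_F\le\ell^{220}$.
\end{lemma}
\begin{proof}
Reveal the random choices in order of depth. Suppose that the path has reached a
block $\B$ of depth $j$. Let $T_0$ be the window on $\B$ of $A/\sigma$ after
conjugation by $Q_{\rm s}Q_0\cdots Q_{j-1}$. Every later rotation respects $\B$, so
$T_0$ is defined and nonsingular almost surely, by Lemma~\ref{lem:exist}. The
matrix $Q_\B$ and the offset of $\B$ are independent of $T_0$.

If $\B$ is a leaf, then $T\win\B=Q_\B^TT_0Q_\B$ and Lemma~\ref{lem:leaf} applies.
Otherwise $T\win\B$ is obtained from $Q_\B^TT_0Q_\B$ by a rotation that respects
every child $\I$. Such a rotation preserves the singular values of
$G(\,\cdot\,,\I)$. By Lemmas~\ref{lem:schur} and \ref{lem:window}, the path extends
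to a good child except with conditional probability $4/\ell$.
\end{proof}

\subsection{The recursive procedure}
The path is not known, so the procedure tries to build a solver for every block,
starting from the leaves. A \emph{solver} for a block $\B$ of size $N$ is a
position $k$ and a linear map $Y_\B$ such that $C_\B=C_k(T\win\B)$ satisfies
\begin{equation}\label{eq:solver}
\norm{C_\B}\le N^2\ell^{220}\quad\text{and}\quad\norm{Y_\B-C_\B^{-1}}\le M^{-10},
\end{equation}
and such that a product with $Y_\B$ or $Y_\B^*$ costs at most $2K\ell N^2$
operations. Except at the leaves, these maps are applied to vectors and are never
formed.

Two standard iterations are used. First, suppose that the singular values of a
square matrix $X$ lie in a known interval $[a,b]$ with $a>0$. The Chebyshev
iteration for the normal equations gives a linear map $W$ with
$\norm{I-XW}\le\eta$. A product with $W$ or $W^*$ needs $O((b/a)\log(2/\eta))$
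products with $X$ and $X^*$.

Second, a uniformly random unit vector $g$ of dimension at most $n$, real or
complex, has a component of modulus at least $\nb^{-4}$ along a given unit vector,
except with probability $O(\nb^{-3})$. Suppose that this holds for a leading
eigenvector of a positive semidefinite $B$. Then the power iterate $B^rg$ has
Rayleigh quotient at least $(1-\eps)\norm B$ once
$r\ge c\,\eps^{-1}\log(\nb/\eps)$.

\begin{enumerate}
\item At a leaf, compute $C_k(T\win\B)$ for every $k$. If one of these has
Frobenius norm at most $\ell^{220}$, invert it. Otherwise $\B$ has no solver.

\item At any other block, consider each child $\I$ that has a solver. Let
$C=C_k(T\win\B)$, where $k$ is the position used by that child, so that
$C_{\I\I}=C_\I$. Define
$$
\widetilde X=C_{\Oo\Oo}-C_{\Oo\I}Y_\I C_{\I\Oo}.
$$
Estimate $\norm{\widetilde X}$ from below to within a factor of two, by the power
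method for $\widetilde X^*\widetilde X$. Select any child whose estimate is at most
$2K$. If there is none, $\B$ has no solver.

\item For the selected child, let $W$ be the Chebyshev approximation to
$\widetilde X^{-1}$ for the interval $[\frac12,4K]$, with $\eta=M^{-10}$. Set
$C_\B=C$, and define
$$
Y'=\pmat{Y_\I&0\\0&0}+\pmat{-Y_\I C_{\I\Oo}\\I}W\pmat{-C_{\Oo\I}Y_\I&I},
\qquad Y_\B=2Y'-Y'CY'.
$$
\end{enumerate}

\begin{theorem}\label{thm:shift}
Let $A$ be symmetric and nonsingular, let $Q^TAQ=LDL^T$, and fix $\sigma>0$. Given
$L$ and $D$, the procedure takes $\Ot(n^2)$ operations. Except with probability
$c\log\nb/\ell\le p$, it yields a position $k$ with
$\norm{\Sigma_k(Q^TAQ/\sigma)}\le M$, and a linear map $Y$ with
$$
\norm{I-(A+i\sigma I)Y}\le\tfrac12.
$$
A product with $Y$ or $Y^*$ costs $\Ot(n^2)$. The bounds are independent of $A$
and $\sigma$.
\end{theorem}
\begin{proof}
There are at most $2n$ blocks, so all the norm estimates are correct except with
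probability $O(\nb^{-2})$. Assume that they are, and that the path of
Lemma~\ref{lem:path} exists.

Consider a child $\I$ with a solver, and let $X=X(T\win\B,\I)$. Part 3 of
Lemma~\ref{lem:schur} and \eqref{eq:solver} give
$$
\norm{\widetilde X-X}\le M^{-10}\norm{C_{\I\Oo}}^2\le M^{-8}\norm X.
$$
Thus a good child with a solver passes the test. Conversely, a child that passes
has $\norm{\widetilde X}\le4K$ and $\norm X\le5K$. For that child,
$$
\norm C\le10K\norm{C_\I}\le10K(2N/\ell^7)^2\ell^{220}\le N^2\ell^{220}\le M.
$$
It follows that $\norm{\widetilde X-X}\le M^{-8}$. Since $\norm{X^{-1}}\le1$, the
singular values of $\widetilde X$ lie in $[\frac12,4K]$, and
$\norm{W-X^{-1}}\le3M^{-8}$.

With $C_\I^{-1}$ and $X^{-1}$ in place of $Y_\I$ and $W$, the formula for $Y'$
gives $C^{-1}$ exactly. Hence $\norm{Y'-C^{-1}}\le cM^{-6}$. The identity
$$
C^{-1}-Y_\B=(C^{-1}-Y')\,C\,(C^{-1}-Y')
$$
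then gives $\norm{Y_\B-C^{-1}}\le cM^{-11}\le M^{-10}$.

A product with $Y_\B$ or $Y_\B^*$ uses $O(K\log M)$ products with $C$, $Y_\I$ and
their adjoints. As $\log M=O(\log\nb)$, its cost is at most
$$
K\ell\big(N^2+2K\ell\,(2N/\ell^7)^2\big)=K\ell N^2(1+8/\ell)\le2K\ell N^2.
$$
So every map constructed is a solver. By induction from the leaf, every block on
the good path receives one, and in particular the root does. The work at a block
of size $N$ is $\Ot(N^2)$. The blocks of one depth are disjoint, so the total is
$\Ot(n^2)$.

It remains to define $Y$. Given $z$, apply the root solver to $(iz_\Pp,z_\Rr)$ to
obtain $\xi$. Set $x_\Pp=-(\Sigma_k\xi)_\Pp$ and $x_\Rr=\xi_\Rr$. Then
$\xi_\Pp=(Tx)_\Pp$, and \eqref{eq:sweep} gives
$$
\norm{(T+iI)x-z}=\norm{C_k\xi-(iz_\Pp,z_\Rr)}\le M^{-9}\norm z.
$$
For $z=Q^Tb$, define $Yb=Qx/\sigma$.
\end{proof}

\subsection{Real shifts}
\begin{corollary}\label{cor:real}
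Suppose that the map $Y$ of Theorem~\ref{thm:shift} has been obtained. Let
$0<\eps\le1$, $\sigma/8\le\delta\le2\sigma$ and $\delta-\lambda\ge\eps\delta/3$.
For every real $b$ and $0<\eta<1$, a real $x$ with
$\norm{(A+\delta I)x-b}\le\eta\norm b$ can be computed in
$\Ot(n^2\eps^{-1}\log(2/\eta))$ operations.
\end{corollary}
\begin{proof}
Each eigenvalue $a$ of $A$ satisfies $a+\delta\ge\eps\delta/3$ and
$|a+i\sigma|\ge\sigma$. As $|\delta-i\sigma|\le\min\{9\delta,3\sigma\}$, the ratio
$|a+\delta|/|a+i\sigma|$ lies in $[\eps/28,4]$. The singular values of
$(A+\delta I)Y$ therefore lie in $[\eps/56,6]$. Apply the Chebyshev iteration to
this matrix, multiply the result by $Y$, and take the real part.
\end{proof}

The probability in Theorem~\ref{thm:shift} refers to a value of $\sigma$ chosen
independently of $Q$. All shifts in a fixed interval $[\delta_1,\delta_2]$,
including adaptively chosen ones, are covered at once by
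$2+\log_2(\delta_2/\delta_1)$ powers of two. It suffices to divide $p$ by this
number.

\section{Direction of negative curvature}\label{s:curv}
\subsection{The initial estimate}
If every pivot in $D$ is positive, then $A$ is positive definite and needs no
modification. Otherwise $\lambda>0$. In this section $T=Q^TAQ$, and $d_{k_1}$ is
its first negative pivot. Let $l_j$ be the columns of $L$, let $g$ be a uniformly
random unit vector, and define
$$
\Lambda=\nb^4\min_{0\le k<k_1}\Big\|\sum_{j>k}d_j\,l_j\,(l_j^Tg)\Big\|.
$$
All the partial sums are found together in $O(n^2)$ operations.

\begin{lemma}\label{lem:coarse}
Except with probability $c\log\nb/\ell$, it holds that
$\lambda\le\Lambda\le2\nb^4M^2\lambda$.
\end{lemma}
\begin{proof}
We have $\sum_{j>k}d_jl_jl_j^T=\diag(0,S_k)$. For $k<k_1$ the matrix
$T-\diag(0,S_k)$ is positive semidefinite, so $\norm{S_k}\ge\lambda$. Except with
probability $O(\nb^{-2})$, the bound $\norm{\diag(0,S_k)g}\ge\nb^{-4}\norm{S_k}$
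holds for all $k$. This gives $\Lambda\ge\lambda$.

For the upper bound, apply Theorem~\ref{thm:shift} with $\sigma=2M\lambda$. This
value is used only in the analysis. There is a $k$ with
$\norm{T_{\Pp\Pp}^{-1}}\le1/(2\lambda)$ and $\norm{S_k}\le2M^2\lambda$. The
eigenvalues of $T_{\Pp\Pp}$ are at least $-\lambda$ and have modulus at least
$2\lambda$, so they are positive. Hence $k<k_1$, and the bound follows.
\end{proof}

\subsection{Calculating the direction}
Let $0<\eps\le1$. The following procedure refines the initial estimate.
\begin{enumerate}
\item Let $\sigma$ be the least power of two with $\sigma\ge2\Lambda$.
\item Build the map $Y$ of Theorem~\ref{thm:shift} for $\sigma$.
\item Starting from a new random unit vector, take $r+1$ steps of the power method
for $B=\sigma(A+\sigma I)^{-1}$, with $r=\lceil c\,\eps^{-1}\log(\nb/\eps)\rceil$.
Solve the equations by Corollary~\ref{cor:real}, to relative residual
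$\eta=(\eps/\nb)^c$. Normalize the result to a unit vector $u$, and set
$\theta=-u^TAu$.
\item If $\theta\ge\sigma/8$, return $u$ and $\delta=(1+2\eps)\theta$. Otherwise
halve $\sigma$ and go to step 2.
\end{enumerate}

\begin{theorem}\label{thm:curv}
Let $A$ be symmetric and nonsingular, with $\lambda=-\lambda_{\min}(A)>0$. With
probability at least $1-p$, the factorization of $Q^TAQ$ and
$\Ot(n^2\eps^{-1}\log^2(2/\eps))$ further operations give a unit vector $u$ and a
shift $\delta$ with
$$
u^TAu\le\frac{\lambda_{\min}(A)}{1+\eps}
\qquad\text{and}\qquad
\Big(1+\frac\eps2\Big)\lambda\le\delta\le(1+2\eps)\lambda.
$$
On the same event, every system with the matrix $A+\delta I$ can be solved to
relative residual $\eta'$ in $\Ot(n^2\eps^{-1}\log(2/\eta'))$ operations. The
bounds are independent of the eigenvalues of $A$.
\end{theorem}
\begin{proof}
The interval $[2\lambda,\,8\nb^4M^2\lambda]$ does not depend on $Q$, and it
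contains $O(\log\nb)$ powers of two. Except with probability
$c\log^2\nb/\ell\le p$, three things hold: the conclusion of
Lemma~\ref{lem:coarse}; the conclusion of Theorem~\ref{thm:shift} for each of these
powers; and, for each of them, the starting vector $g$ has a component of modulus
at least $\nb^{-4}$ along a fixed eigenvector for $\lambda_{\min}(A)$. Assume all
three. The first $\sigma$ then lies in the interval.

Consider any pass with $\sigma$ in the interval. Then $B$ is positive definite,
$\norm B=\sigma/(\sigma-\lambda)$, and Corollary~\ref{cor:real} applies to the
shift $\sigma$ with its parameter $\eps$ equal to one. An inexact step maps $b$ to
$B(b+e)$ with $\norm e\le\eta\norm b$. Hence $u$ is a multiple of $B\tilde b$,
where
$$
\norm{\tilde b-B^rg}\le\big((1+\eta)^{r+1}-1\big)\norm B^r
\quad\text{and}\quad\norm{B^rg}\ge\nb^{-4}\norm B^r.
$$
For suitable constants in $r$ and $\eta$, it follows that
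$\tilde b^TB\tilde b\ge(1-\eps/16)\norm B\,\tilde b^T\tilde b$. The
Cauchy--Schwarz inequality now gives
$$
\sigma-\theta=\sigma\,\frac{\tilde b^TB\tilde b}{\tilde b^TB^2\tilde b}
\le\sigma\,\frac{\tilde b^T\tilde b}{\tilde b^TB\tilde b}
\le\frac{\sigma-\lambda}{1-\eps/16}\le\sigma-\lambda+\frac{\eps\sigma}8.
$$
Thus $\theta\le\lambda\le\theta+\eps\sigma/8$.

If $\theta<\sigma/8$, then $\lambda<\sigma/4$, so $\sigma/2$ is still in the
interval. The procedure therefore stops within $O(\log\nb)$ passes, which gives
the operation count. When it stops, $2\lambda\le\sigma\le8\theta$, and so
$\theta\le\lambda\le(1+\eps)\theta$. The bounds on $u$ and $\delta$ follow.
Finally, $\sigma/8\le\delta\le2\sigma$ and
$\delta-\lambda\ge\eps\theta\ge\eps\delta/3$, so Corollary~\ref{cor:real} applies
to $\delta$ with the last map $Y$.
\end{proof}

Both factors are optimal up to $\eps$. No unit vector has curvature below
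$\lambda_{\min}(A)$, and every symmetric $E$ with $A+E$ positive definite has
$\norm E>\lambda$.

\section{Consequences for established methods}\label{s:app}
\subsection{Regularized SQP}
Let there be $n$ free variables and $m_c$ constraints. The KKT matrix of
\cite{GKR},
$$
\pmat{H_F&J_F^T\\J_F&-\mu I},
$$
has the required inertia exactly when $A=H_F+\frac1\mu J_F^TJ_F$ is positive
definite. Eliminating the block $-\mu I$ and factorizing $Q^TAQ$ costs
$m_cn^2+n^3/3$ to leading order. This is at most the cost $(n+m_c)^3/3$ of one
dense factorization of the KKT matrix.

Suppose that $A$ is nonsingular and has a negative eigenvalue, and let $Z$ be an
orthonormal basis for the null space of $J_F$. On the event of
Theorem~\ref{thm:curv},
$$
(1+\eps)\,u^TAu\le\lambda_{\min}(A)\le\lambda_{\min}(Z^TH_FZ).
$$
This is the curvature bound behind the second-order test of \cite{GKR}, now with
$\gamma=1/(1+\eps)$. For $w=-\frac1\mu J_Fu$, the Hessian of their merit function
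satisfies
$$
\pmat{u\\w}^T\pmat{H_F+\frac{1+\nu}\mu J_F^TJ_F&\nu J_F^T\\ \nu J_F&\nu\mu I}
\pmat{u\\w}=u^TAu.
$$
Replacing $H_F$ by $H_F+\delta I$ corrects the inertia, and $\delta$ is within a
factor $1+2\eps$ of the norm of any modification of $H_F$ that does so. The
corrected KKT equations reduce to equations with $A+\delta I$. None of the costs
grows as $\mu\to0$.

\subsection{Trust-region subproblems}
The method of Mor\'e and Sorensen \cite{MS83} factorizes $A+\delta I$ for each trial
multiplier $\delta$. With the results above, one factorization suffices, even in
the hard case. The error estimate in the proof is theirs, with a residual added.

\begin{corollary}
Let $A$ be symmetric and nonsingular, let $g\ne0$, and let $q^*$ be the minimum of
$q(x)=g^Tx+\frac12x^TAx$ on $\norm x\le1$. Put $\kappa=2+\norm A_F/\norm g$. With
probability at least $1-p$, one factorization and
$n^2\,\mathrm{poly}(\log n,\log\kappa,1/p,1/\eps)$ further operations give a
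feasible $x$ with $q(x)\le(1-\eps)q^*$.
\end{corollary}
\begin{proof}
Scale $q$ so that $\norm g=1$. The point $-g/\kappa$ and an eigenvector for
$\lambda_{\min}(A)$ show that $|q^*|\ge\frac12\max\{1/\kappa,\lambda\}$. Compute
$u$ and $\theta$ as in Theorem~\ref{thm:curv}, with $\theta=0$ if $A$ is positive
definite. Let $\delta_0=(1+2\eps)\theta+\eps/\kappa$. Every
$\delta\in[\delta_0,\delta_0+2]$ lies in the fixed interval
$[\eps/\kappa,3\kappa]$ and satisfies
$\delta-\lambda\ge\max\{\eps\delta/3,\eps/\kappa\}$. Divide $p$ by
$O(\log(\kappa/\eps))$. For each such $\delta$, Corollary~\ref{cor:real} then gives
an $\bar x$ with $(A+\delta I)\bar x=-g-e$ and $\norm e\le(\eps/\kappa)^6$.
Completing the square shows that every feasible $x$ satisfies
$$
q(x)-q^*\le\tfrac12(x-\bar x)^T(A+\delta I)(x-\bar x)
+\tfrac12\delta(1-\norm x^2)+2\norm e.
$$

Suppose that $\norm{\bar x}\le1$ at $\delta_0$. If $A$ is positive definite, take
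$x=\bar x$. Otherwise take $x=\bar x+tu$, with $\norm x=1$ and $|t|\le1$, and note
that $u^T(A+\delta_0I)u=2\eps\theta+\eps/\kappa$. In both cases the right side is
$O(\eps|q^*|)$.

Suppose instead that $\norm{\bar x}>1$ at $\delta_0$. At $\delta_0+2$ we have
$\norm{\bar x}\le1$, so bisection can keep these two inequalities at the ends of a
shrinking interval. The exact solution is Lipschitz in $\delta$ with constant
$(\kappa/\eps)^2$, and it is within $(\eps/\kappa)^5$ of $\bar x$. After
$O(\log(\kappa/\eps))$ steps, the right end has
$1-\eps/\kappa^2\le\norm{\bar x}\le1$. For $x=\bar x$ the right side is again
$O(\eps|q^*|)$. Dividing $\eps$ by an absolute constant completes the proof.
\end{proof}

\end{document}
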